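# The Communication Complexity of Distributed Integer Programs with a Coupling Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m$ players whose private integer programs are linked only by $K$ units of a shared resource. Their value functions are arbitrary nondecreasing integer functions, messages are broadcast, and local computation is free. Up to factors polynomial in the bit lengths of the values and of $m$, $K$ and $1/\varepsilon$, we prove the following bounds. Finding an optimal allocation takes $m+K$ bits, with or without randomization. Finding a $(1-\varepsilon)$-approximation deterministically takes $m+\min\{K,\,1/\varepsilon+m/\sqrt\varepsilon\}$ bits. Randomized approximation needs $R=m+\min\{K,\,1/\varepsilon+m^{3/4}/\sqrt\varepsilon\}$ bits, and $R^{1+\gamma}$ bits suffice for every fixed $\gamma>0$. The exact result extends to several resources.

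## 1 Introduction

When the data of an optimization problem belong to several players, a basic question is how much the players must tell each other to solve it. Karabulut, Ahmed and Nemhauser [9] raised this question for

$$z=\max\Big\{\sum_{i=1}^m f_i(x_i):\ \sum_{i=1}^m a_i^Tx_i\le K,\ x_i\in X_i\subseteq\{0,1\}^{N_i}\Big\},\tag{P1}$$

where only player $i$ knows $f_i,a_i,X_i$, and all data are integer. Let $z_i(k)$ be her optimal value with $k$ units of resource. Then (P1) is the allocation problem

$$z=\max\Big\{\sum_{i=1}^m z_i(K_i):\ \sum_{i=1}^m K_i\le K,\ K_i\in\mathbb Z_+\Big\}.\tag{P2}$$

We assume that $m\ge2$, $K\ge1$, $a_i\ge0$, and that each local problem is feasible with no resource. After subtracting constants, $z_i$ is nondecreasing and $z_i(0)=0$. Its values are assumed to be below $2^B$. Every such function arises even under a cardinality constraint, by taking $f_i(x)=z_i(\mathbf 1^Tx)$.

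The algorithms of [9] are exact when every $z_i$ is concave, and one of them uses $O(m+K)$ broadcasts. Without concavity they can be arbitrarily inaccurate. In this paper we determine the communication required by the general problem.

We use the blackboard model. Every bit is seen by all players, and the transcript determines the next speaker and the output. The cost is the worst-case number of bits. Randomized algorithms may use shared coins and must succeed with probability $2/3$. For $0<\varepsilon\le1/2$, a $(1-\varepsilon)$-approximation is a feasible allocation of value at least $(1-\varepsilon)z$. A tilde hides factors polynomial in $B$ and $\log(mK/\varepsilon)$. Our results are as follows, with the lower bounds requiring $2^B>4K^2$.

| Task | Standard bound | This paper |
|---|---|---|
| Exact | $\tilde O(mK)$ | $\tilde\Theta(m+K)$ |
| Approximate, deterministic | $\tilde O(m/\varepsilon)$ | $\tilde\Theta(m+\min\{K,\ 1/\varepsilon+m/\sqrt\varepsilon\})$ |
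| Approximate, randomized | $\tilde O(m/\varepsilon)$ | $\tilde\Omega(R)$, and $\tilde O(R^{1+\gamma})$ for fixed $\gamma>0$ |

Here $R=m+\min\{K,\ 1/\varepsilon+m^{3/4}/\sqrt\varepsilon\}$. Thus the broadcast count of [9] can be attained, up to the hidden factors, with no concavity at all. For approximation, randomization helps polynomially. When $m=1/\varepsilon$ and $K$ is large, the exponent of $1/\varepsilon$ is $3/2$ without it and $5/4$ with it.

Problem (P2) is also welfare maximization in a multi-unit auction. Nisan and Segal [10] showed that two players need $\Omega(K)$ bits to solve it exactly, and approximation schemes are well known [5, 10]. The standard bounds above come from sending each $z_i$ in full, or rounded to powers of $1+\varepsilon$. We know of no better earlier bounds for general $z_i$. Decomposition methods for coupled integer programs [6, 16] leave a gap that depends on the local problems. Recent algorithms for multiple-choice knapsack [11, 15] address running time when one processor holds all the data.

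We borrow several ideas. Hashing players into buckets follows color coding [1] and Bringmann's Subset Sum algorithm [4]; random grouping is also used in [15]. Approximating a concave curve with about $\varepsilon^{-1/2}$ points is classical [13]. Our estimator is a form of the quantile sampling of Huang et al. [7]. The randomized lower bound reduces from a detection problem of the kind studied by Shamir [14] and Braverman et al. [3].

Section 2 gives the exact algorithm, and Section 3 extends it to several resources. Section 4 contains the approximation algorithms, Section 5 the lower bounds, and Section 6 our conclusions.

## 2 Distributed Problems with a Knapsack Constraint

An *option* of player $i$ is a pair $(k,z_i(k))$. It is *public* once she has broadcast it, and *private* before that. An allocation to a set of players chooses one option for each of them.

### 2.1 KC-Exact Algorithm

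The algorithm publishes options until some optimal allocation is entirely public. Each round halves a bound $t$ on the number of private options needed. Round $t$ uses a fixed family $\mathcal M_t$ of maps from the players to $64t$ buckets, given by Lemma 1.

**Algorithm 1** KC-Exact

```
1: Initialize: no option is public
2: for t = 2^⌈log m⌉, ..., 4, 2, 1 do
3:   for each map in M_t, each of its buckets and each integer
     0 ≤ b ≤ min{K, 4K/t}, simultaneously do
4:     each player i in the bucket bids the best value of an allocation
       of exactly b units to the bucket in which all players other
       than i use public options (no bid if there is none)
5:     the highest bidder publishes her option in that allocation
6: return the best feasible allocation made of public options
```

#### 2.1.1 Convergence and Optimality

**Theorem 1.** *Algorithm 1 returns an optimal solution of (P2).*

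We first construct the maps.

**Lemma 1.** *There is a family $\mathcal M_t$ of $O(\log m)$ maps $[m]\to[64t]$ with the following property. For every set $D$ of at most $t$ players, some map leaves at most $t/4$ members of $D$ sharing a bucket with another member.*

*Proof.* Take $g=8\lceil\log_2(m+1)\rceil$ random maps. Fix $D$ and place its members one at a time. Each placement hits an occupied bucket with conditional probability at most $1/64$. If all maps fail, there are at least $u=\lceil gt/8\rceil$ hits. This has probability at most $\binom{gt}{u}64^{-u}\le(e/8)^u<(m+1)^{-t}$. There are at most $(m+1)^t$ sets $D$. □

*Proof of Theorem 1.* We show that before round $t$ some optimal allocation has at most $t$ private options. This is clear initially. Let $D$ be the set of players using them, and take the map given by Lemma 1. Fewer than $t/4$ buckets receive more than $4K/t$ units.

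Consider any other bucket that contains exactly one member of $D$, and suppose it receives $b$ units. That member bids at least the bucket's current value for $b$. Replace the bucket's allocation by the winning one. It uses the same resource, has no smaller value, and is now public.

After doing this in all such buckets, fewer than $t/4+t/4$ private options remain. After round $t=1$ there are none. □

#### 2.1.2 Communication Complexity

**Theorem 2.** *Algorithm 1 can be run deterministically with $\tilde O(m+K)$ bits.*

A *query* asks for the largest of the players' bids. Many queries can share the cost of polling the players, as in the blackboard protocol for bitwise OR [12].

**Lemma 2.** *Any $q$ simultaneous queries with $\beta$-bit bids can be answered with $O(\beta(m+q\log 2q))$ bits.*

*Proof.* We find the maxima one bit at a time, from the top. For each bit, the players speak in turn. A player lists the queries, not yet listed for this bit, in which her bid agrees with the known prefix of the maximum and continues with a 1. She then sends an end marker. Each query is listed at most once per bit. □

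*Proof of Theorem 2.* Append the bidder's name and option to each bid, and encode a missing bid by zeros. Bids then have $O(B+\log mK)$ bits. There are $O(\log m)$ rounds, each with at most $|\mathcal M_t|\cdot64t(4K/t+1)=O((m+K)\log m)$ queries. □

## 3 Generalizing the Problem Structure

Suppose there are $d$ coupling constraints with nonnegative coefficients and capacities $K^1,\dots,K^d\ge1$. Each $z_i$ is now defined on $N=\prod_r(K^r+1)$ resource vectors.

**Theorem 3.** *The problem with $d$ resources can be solved exactly and deterministically with $\tilde O(m+N)$ bits, where the tilde hides factors polynomial in $B$ and $\log mN$.*

*Proof.* In Algorithm 1, let $b$ range over integer vectors with $0\le b^r\le\alpha K^r$, where $\alpha=\min\{1,4d/t\}$. For each $r$, fewer than $t/(4d)$ buckets exceed this bound, so the proof of Theorem 1 applies. Expanding the product gives $\prod_r(1+\alpha K^r)\le1+\alpha N$. Each map therefore needs at most $64t+256dN$ queries, and $d\le\log_2N$. □

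## 4 Approximation Algorithms

### 4.1 Prices and Rounding

We may assume $z>0$. We run each algorithm for all $O(B+\log m)$ candidates for a power of two $V$ with $z\le V<2z$, and keep the best output. The cost bounds hold for every candidate. We analyze the correct one and divide all values by $V$, so that $1/2<z\le1$. After adjusting $\varepsilon$, which we take to be a power of $1/2$, it suffices to lose $O(\varepsilon\log m\log(1/\varepsilon))$ additively.

We view an option as a point $p=(w(p),v(p))$, consisting of its *weight* (resource) and value. An allocation also denotes the sum of its points. We write $p\preceq p'$, and say that $p'$ *dominates* $p$, if $w(p')\le w(p)$ and $v(p')\ge v(p)$. Put $\mathbf e=(0,\varepsilon)$.

The *height* of a set is the largest difference between two of its values. A *selection* from finite sets $Q_j$ takes one point from each. A *$\rho$-step* is a segment $[y,y']$ with $w(y)\le w(y')$ and $0\le v(y')-v(y)\le\rho$.

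**Lemma 3.**

(i) *If all $Q_j$ have height at most $\rho$, every $x\in\sum_j\operatorname{conv}Q_j$ is dominated by a point of a $\rho$-step between two selections.*

(ii) *Let $x$ be dominated by a point $p$ of a $\rho$-step $[y,y']$. Then $x\preceq y+(0,\rho)$. Moreover, for every $\mu>0$ we have $x\preceq y''+s(1/\mu,1)$ for some $y''\in\{y,y'\}$ and $|s|\le\rho$.*

*Proof.* (i) Maximize value over convex combinations from the $Q_j$, subject to total weight at most $w(x)$. A basic optimal solution splits at most one set, between two points. If one of the two resulting selections dominates the other, use it as both endpoints.

(ii) The first claim is immediate. If $v(y')-v(y)\le\mu(w(y')-w(y))$, take $y''=y$, and otherwise take $y''=y'$. In both cases $s=v(p)-v(y'')$ works. □

A *maximizer* of a set at price $\lambda>0$ is a point maximizing $v-\lambda w$. Given prices $\lambda<\lambda'$, let $a_j$ and $b_j$ be maximizers of $Q_j$ at $\lambda'$ and $\lambda$, respectively. Write $a_J,b_J$ for their sums over an index set $J$, and $a,b$ for their full sums. The prices *bracket* $x$ if $w(a)\le w(x)\le w(b)$. In that case put

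$$\varphi(J)=\lambda\big(w(b_J)-w(a_J)\big),\qquad \delta=\lambda\min\{w(x)-w(a),\ w(b)-w(x)\}.$$

**Lemma 4.** *Let the $Q_j$ have height at most $\rho$. Suppose that $\lambda<\lambda'\le(1+\theta)\lambda$ bracket $x\in\sum_j\operatorname{conv}Q_j$, where $\theta\le1$.*

(i) *$0\le\varphi(J)\le v(b_J)-v(a_J)\le(1+\theta)\varphi(J)$. In particular, $\varphi(\{j\})\le\rho$.*

(ii) *The point of $[a,b]$ with weight $w(x)$ has value at least $v(x)-\theta\delta$. Its value is within $2\delta$ of that of an endpoint.*

(iii) *If $\varphi(J)\le\delta$, then for every $p\in[a_J,b_J]$ there is $p'\in\sum_{j\notin J}\operatorname{conv}Q_j$ with $w(p+p')=w(x)$ and $v(p+p')\ge v(x)-\theta\varphi(J)$.*

*Proof.* Part (i) follows by comparing $a_j$ and $b_j$ at the two prices.

For (ii), we have $v(x)\le v(a)+\lambda'(w(x)-w(a))$ and $v(x)\le v(b)-\lambda(w(b)-w(x))$, while the slope of $[a,b]$ lies in $[\lambda,\lambda']$.

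For (iii), the weight $w(x)-w(p)$ lies between $w(a-a_J)$ and $w(b-b_J)$. Let $p'$ be the point of this weight on the upper boundary of $\sum_{j\notin J}\operatorname{conv}Q_j$. It is a maximizer of that polygon at some price $\nu\in[\lambda,\lambda']$. Hence

$$v(x)-v(p+p')\le\sum_{j\in J}\max_{Q_j}(v-\nu w)-\big(v(p)-\nu w(p)\big).$$

The right side is convex in $\nu$. By (i), it is at most $\theta\varphi(J)$ at both $\lambda$ and $\lambda'$. □

These lemmas give the dichotomy behind both algorithms. If $\delta$ is small, two prices describe $x$ well. If $\delta$ is large, some players can move along a long segment, and this absorbs a coarser rounding of all the others.

For $\theta$ a power of $1/2$, define the nested grids

$$\Gamma(\theta)=\{2^k(1+j\theta):\ k\in\mathbb Z,\ 0\le j<1/\theta\}.$$

Let $\lambda_{\max}=2$, let $\lambda_{\min}$ be the largest power of two below $1/(VmK)$, and put $\Gamma_0(\theta)=\Gamma(\theta)\cap[\lambda_{\min},\lambda_{\max}]$. In a set of allocations of height at most 1, a maximizer at $\lambda_{\max}$ has least weight, and one at $\lambda_{\min}$ has greatest value. For such sets $Q_j$ we obtain:

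**(E)** Every $x\in\sum_j\operatorname{conv}Q_j$ is dominated by the sum of the maximizers at $\lambda_{\min}$, or is bracketed by adjacent prices of $\Gamma_0(\theta)$.

### 4.2 KC-Det Algorithm

Let $Q$ be a set of allocations with values in $[0,U]$, where $U\le1$. Put $\rho_\ell=2^\ell\varepsilon$, and let $L\ge0$ be least with $\rho_L\ge U$. A *$\rho$-cell* is a value interval $[j\rho,(j+1)\rho)$ with $j\in\mathbb Z$. The *sketch* of $Q$ has two parts.

1. For each $\ell<L$, each $\rho_\ell$-cell and each price in $\Gamma_0(2^{-\ell})$, it contains a maximizer of the part of $Q$ in that cell, if this part is nonempty.
2. It contains maximizers of all of $Q$ at an adaptive set of prices. Start from $\Gamma_0(1)$. Insert the midpoint of adjacent prices $\lambda<\lambda'$ whenever their maximizers $b,a$ satisfy $(\lambda'/\lambda-1)(v(b)-v(a))>\varepsilon U$.

KC-Det is Algorithm 1 with different queries. In round $t$, put $U=\min\{1,4/t\}$. For each bucket, let $Q$ consist of its allocations that have value at most $U$ and at most one option that was private when the round began. The players compute the sketch of $Q$.

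Each maximizer takes one query, in which player $i$ bids her best $v-\lambda w$ over the relevant allocations where everyone else is public. The winner publishes her option and the resulting point.

**Theorem 4.** *KC-Det finds a $(1-\varepsilon)$-approximation of (P2) deterministically with $\tilde O(1/\varepsilon+m/\sqrt\varepsilon)$ bits.*

The main point is that the error does not grow with the number of buckets.

**Lemma 5.** *Given at most $4/U$ sets $Q_j$ of allocations with values in $[0,U]$ and a selection $x$ from them, there is a selection $y$ from their sketches with $x\preceq y+5(L+1)\mathbf e$.*

*Proof.* For $\ell<L$, let $Q_j^\ell$ be the part of $Q_j$ in the $\rho_\ell$-cell of $x_j$, and let $Q_j^L=Q_j$. These sets increase with $\ell$. We prove the following by downward induction on $\ell$.

*For every index set $I$ and every $u\in\sum_{j\in I}\operatorname{conv}Q_j^\ell$, the point $u-(4+5(L-\ell))\mathbf e$ is dominated by a point of a $\rho_\ell$-step between selections from the sketches indexed by $I$.*

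Let $\ell=L$. Apply (E), the stopping rule and Lemma 4(i),(ii) to each set separately. Every point of $\operatorname{conv}Q_j$ is dominated, up to a loss of $\varepsilon U$, by a convex combination of sketch points. The total loss is at most $4\varepsilon$, and Lemma 3(i) applies.

Let $\ell<L$, $\rho=\rho_\ell$ and $\theta=2^{-\ell}$, so that $\theta\rho=\varepsilon$. By (E), we may assume that adjacent prices of $\Gamma_0(\theta)$ bracket $u$. If $\delta\le5\rho$, apply Lemma 4(ii), and then Lemma 3(i) to the sets $\{a_j,b_j\}$.

If $\delta>5\rho$, choose $J\subseteq I$ with $4\rho\le\varphi(J)\le5\rho$, and let $p$ be the midpoint of $[a_J,b_J]$. Lemma 4(iii) replaces $u$ by $p+p'$ at a loss of at most $5\varepsilon$. The induction hypothesis replaces $p'$ by a point of a $2\rho$-step.

Apply Lemma 3(ii) to this step, with $\mu$ the slope of $[a_J,b_J]$. It gives a selection $y''$ on $I\setminus J$ and a shift $s(1/\mu,1)$ with $|s|\le2\rho$. The segment $[a_J,b_J]$ has height at least $4\rho$, so it contains $p+s(1/\mu,1)$. Applying Lemma 3(i) to this point and adding $y''$ completes the induction.

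Finally, take $\ell=0$ and $u=x$, and use the first claim of Lemma 3(ii). □

*Proof of Theorem 4.* We follow the proof of Theorem 1. A feasible allocation has value at most 1, so fewer than $t/4$ buckets have value above $U$. Apply Lemma 5 to the other buckets that contain exactly one private option. There are at most $t\le4/U$ of them. The result is feasible and has fewer than $t/2$ private options. Over all rounds we lose $O(\varepsilon\log m\log(1/\varepsilon))$.

Part 1 of a sketch takes $\tilde O(U/\varepsilon)$ queries. In part 2 there are $\tilde O(2^k)$ intervals at bisection depth $k$. Each one that is bisected has $v(b)-v(a)>2^k\varepsilon U$, and these differences sum to at most $U$. Hence $\tilde O(\min\{2^k,2^{-k}/\varepsilon\})=\tilde O(\varepsilon^{-1/2})$ intervals are bisected at each depth, and there are $O(\log(1/\varepsilon))$ depths.

A round thus has $\tilde O(1/\varepsilon+t/\sqrt\varepsilon)$ queries in $O(\log(1/\varepsilon))$ batches. Lemma 2 gives the bound. □

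### 4.3 KC-Rand Algorithm

**Theorem 5.** *For every fixed $\gamma>0$, a randomized algorithm finds a $(1-\varepsilon)$-approximation of (P2) with $\tilde O\big((m+1/\varepsilon+m^{3/4}/\sqrt\varepsilon)^{1+\gamma}\big)$ bits.*

The term $m/\sqrt\varepsilon$ in Theorem 4 pays for individual responses to many prices. We replace most of these by estimates of their sums. An estimated allocation has uncertain weight, so it is usable only if other players can absorb the error. We find such players level by level.

Let $\gamma\le1$ and $n=m/\varepsilon$, and let $A$ be a power of two with $n^\gamma\le A<2n^\gamma$. In this subsection, constants in $O(\cdot)$ depend only on $\gamma$. By Theorem 4, we may assume that $n$, and hence $A$, is large compared with all of them.

**Levels and rounds.** We now put $\theta_\ell=A^{-\ell}$ and $\rho_\ell=\varepsilon A^\ell$. The levels are the integers $\ell\ge0$ with $\rho_\ell\le A$, taken in increasing order. Level $\ell$ has rounds $t=t_\ell,t_\ell/A,\dots,1$. Here $t_0$ is the least power of $A$ that is at least $m$. For $\ell\ge1$, $t_\ell$ is the least one that is at least $A/\rho_\ell$, and an *opening round* comes first. The number of levels and the number of rounds per level are bounded by a constant $r$.

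**Groups.** Round $t$ draws $\lceil\log^2n\rceil$ fresh random maps $[m]\to[4At]$. An opening round uses the identity map. We maintain a family $\mathcal G$ of *groups* of players, initially $\{[m]\}$.

At the end of each round, for each of its maps and each power of two $\alpha\in[1/m,1]$, we draw a *sample* $Z\subseteq[m]$. It contains each class of the map independently with probability $\alpha$. We add all sets $G\cap Z$ with $G\in\mathcal G$. At the end of each level we add all differences of two groups. Thus $|\mathcal G|\le(\log n)^{O(1)}\le A$.

**Regimes and bases.** Each level has *regimes*. A regime has a *window* of prices, a *tolerance segment* $T$, and *bases*, each of which assigns a point to every player.

Level 0 has one regime. Its window is $\Gamma_0(\theta_1)$, its segment is $T=\{0\}$, and its only base puts everyone at $(0,0)$.

At level $\ell\ge1$, a regime is a price $\mu\in\Gamma(\theta_\ell)\cap[2^{-\ell}\lambda_{\min},2^\ell\lambda_{\max}]$. Its window and segment are

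$$\{\lambda\in\Gamma(\theta_{\ell+1}):\ |\lambda/\mu-1|\le A\theta_\ell/2\},\qquad T=\{s(1/\mu,1):\ |s|\le\rho_\ell\}.$$

This window has $O(A^2)$ prices, and its two extremes satisfy $|\lambda/\mu-1|\ge A\theta_\ell/4$. At any level, each window price is a regime of the next level, if that level exists.

For $\ell\ge1$, let $p_i(\lambda)$ be the lightest maximizer among the options of player $i$ with value at most $\rho_\ell$. Write $p_G=\sum_{i\in G}p_i$. A base puts every player $i$ at

$$(1-f)\,p_i(\lambda')+f\,p_i(\lambda),$$

where $\lambda<\lambda'$ are adjacent in the window, and $f$ or $1-f$ belongs to $\Gamma(A^{-2})\cap[1/(2m),1]$. There are $\tilde O(A^4)$ bases per regime. Base points are not broadcast.

**Queries.** Each base of each regime keeps its own list of published options, together with their *offsets* from the owners' base points. A player is *listed* if she is at her base point or at an option on this list. An allocation is listed if all its players are.

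In round $t$, consider each base, group $G$ and map. A bucket is the intersection of $G$ with a class of the map. Take the allocations to the bucket in which all players are listed, except possibly one who uses an arbitrary option. Divide them into $\rho_\ell$-cells by the value of their total offset.

For each cell meeting $[-A^2/t,A^2/t]$ and each window price, query a maximizer. A player can bid because she knows her own offsets and the published ones. The winner adds her option to the list. Opening rounds ask no queries.

**Estimates.** After all rounds, we apply the following lemma to each group and each level $\ell\ge1$. Put $\eta=\varepsilon/A^2$. Prices are restricted to $[2^{-\ell-1}\lambda_{\min},2^{\ell+1}\lambda_{\max}]$.

**Lemma 6.** *With $\tilde O(A(m+m^{3/4}/\sqrt\eta))$ bits, the players can find the least $\lambda^*\in\Gamma(\theta_{\ell+1})$ with $v(p_G(\lambda^*))\le A$, if there is one, and estimate $p_G(\lambda)$ at all grid prices from its predecessor upward. With probability at least $1-n^{-2}$, all errors $d$ satisfy*

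$$|v(d)|\le\rho_\ell/A,\qquad |v(d)-\lambda w(d)|\le\eta.$$

*Proof.* Binary search finds $\lambda^*$ with $\tilde O(m)$ bits. Let $\sigma$ be a power of $1/2$ within a factor two of $\min\{1,m^{1/4}\sqrt\eta\}$. The players broadcast $p_i$ at $\lambda^*$, at its predecessor and on $\Gamma(\sigma)$. If $\theta_{\ell+1}\ge\sigma$, we are done.

Otherwise put $\tau=\eta/(\sigma\sqrt m\log(nK))$. Player $i$ draws $\xi_i$ uniformly from $[0,1)$ and broadcasts the nonincreasing step function

$$\tau\big\lfloor v(p_i(\lambda))/\tau+\xi_i\big\rfloor,\qquad\lambda\ge\lambda^*.$$

These functions have at most $A/\tau+m$ jumps in total, each located at a slope between two options. The cost is $\tilde O(m/\sigma+A/\tau)$, as claimed.

For fixed $\lambda$, the players' errors are independent, have mean zero, and are at most $\tau$ in size. The vector $(p_i(\lambda))_i$ takes at most $mK+1$ values. By Hoeffding's inequality, with the stated probability the sum estimates $v(p_G(\lambda))$ for all real $\lambda\ge\lambda^*$ to within $\eta/\sigma\le\eta/\theta_{\ell+1}=\rho_\ell/A$.

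Let $h(\kappa)=\sum_{i\in G}\max(\kappa v-w)$, with the maxima over options of value at most $\rho_\ell$. This piecewise linear function has derivative $v(p_G(1/\kappa))$. Let $\lambda_0\ge\lambda$ be the next price in $\Gamma(\sigma)$, so that $h(1/\lambda_0)$ is known. Integrating the estimated derivative over an interval of length at most $\sigma/\lambda$ gives $h(1/\lambda)$ to within $\eta/\lambda$. Since $\lambda h(1/\lambda)$ is the value of $v-\lambda w$ at $p_G(\lambda)$, this defines the required estimate. □

Call a base *admissible* for $G$ if $v(p_G(\lambda'))\le A$. The base of level 0 is always admissible. For a listed allocation $y$ on $G$ with an admissible base, let $\hat y$ be the estimated base sum plus the published offsets. When Lemma 6 succeeds,

$$\hat y-y\in T+[-2,2]\,\mathbf e.\tag{1}$$

Indeed, at level 0 there is no error. At other levels, the error $d$ at a window price $\lambda$ satisfies

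$$|v(d)-\mu w(d)|\le|1-\mu/\lambda|\,|v(d)|+(\mu/\lambda)\eta\le\varepsilon+2\eta\le2\varepsilon,$$

and so $|\mu w(d)|\le\rho_\ell/A+2\varepsilon\le\rho_\ell$. Convex combinations preserve these bounds.

From now on, $p\preceq p'+jT$ means that $p\preceq p'+s$ for some $s\in jT$. At every level, Lemma 3 gives:

**(R)** If the $Q_j$ have height at most $\rho_\ell$, every $x\in\sum_j\operatorname{conv}Q_j$ satisfies $x\preceq y+T+\mathbf e$ for some selection $y$.

**Output.** A *plan* is a sequence of disjoint groups $G_0,\dots,G_\ell$, with a regime of level $j$ attached to $G_j$. The empty plan *certifies* the points dominated by $0$. If $\pi$ certifies the set $C(\pi)$, then its extension by a group $G$ and a regime certifies

$$\{c+\hat y-3\mathbf e:\ c+2T\subseteq C(\pi),\ y\text{ listed on }G\text{ for an admissible base of the regime}\}.\tag{2}$$

These sets are determined by the transcript and are closed downward under $\preceq$.

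By (1) and (R), $\hat y\preceq y'+2T+3\mathbf e$ for a true allocation $y'$ on $G$. By induction, every certified point is therefore dominated by a true allocation to the groups of the plan. That allocation uses only zero options, published options, and options $p_i(\lambda)$ with $\lambda$ in the window of player $i$'s regime.

KC-Rand chooses a plan certifying $(K,u)$, with $u$ the largest possible multiple of $\varepsilon$. Its players broadcast their options $p_i(\lambda)$ for the prices in their windows. The output is the best feasible allocation made of known options, including the zero options.

#### 4.3.1 Error Bounds

**Lemma 7.** *With probability $1-o(1)$ as $n\to\infty$, all estimates are accurate and some plan certifies $(K,z-O(\varepsilon))$.*

*Proof.* Replacing inaccurate estimates by exact values changes the run with probability $o(1)$, so we assume all are accurate. No choice below depends on the estimates. Put $H=3r+3$.

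A *relaxed allocation* at level $\ell$ puts each player at an option, or in the convex hull of her options of value at most $\rho_\ell$. A *state* at level $\ell$, where $\rho_\ell=O(1)$, consists of:

- a plan $\pi$ for the earlier levels, whose remaining players form a group $S$;
- a regime of level $\ell$ and a point $c$, with $v(c)\ge-O(1)$ and $c+HT\subseteq C(\pi)$;
- a $0$-good relaxed allocation on $S$.

Here $x$ is called *$h$-good* if $(K,z)\preceq c+x+hT+O(1)\mathbf e$. At level 0, the empty plan, $c=0$ and an optimal allocation form a state. At that level we only use true allocations.

Fix a state, and write $\rho=\rho_\ell$ and $\rho'=A\rho$. Let $u$ be a relaxed allocation on $S$ in which some disjoint blocks of players may also be replaced by points of $\operatorname{conv}Q_j$, where $Q_j$ is a finite set of relaxed allocations to block $j$ of height at most $\rho$. Two uses of (R) turn $u$ into a true allocation. Since certified points are dominated by true allocations,

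$$s\in(H-2)T,\quad w(c+u+s)\le K\quad\Longrightarrow\quad v(c+u+s)\le z+2\varepsilon.\tag{3}$$

In particular, $2r$-good allocations have value $O(1)$. Below, "listed" always refers to a base of total value $O(1)$ on the group in question. Such a base is admissible.

**Claim.** *Suppose $k$ rounds of the level remain. Let $x$ be $2(r-k)$-good, and let $G\subseteq S$ be a current group. If the next round is round $t$, assume that at most $t$ players of $G$ are unlisted for some base, and that these use true options. If $k=0$, assume that none is unlisted. Then, apart from the failure events identified below, one of the following holds.*

**(A)** *The restriction $x_G$ satisfies $x_G\preceq y+kT+O(1)\mathbf e$ for some listed $y$ on $G$.*

**(B)** *We have $\rho'=O(1)$. Moreover, there are a group $G'\subseteq G$, a next-level regime with segment $T'$, a point $g$ with $v(g)\ge0$, and a relaxed allocation $x'$ on $S\setminus G'$, such that*

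$$(K,z)\preceq c+g+x'+2rT+O(1)\mathbf e,$$

*and every $p\in g+HT'$ satisfies $p\preceq y+kT+O(1)\mathbf e$ for some listed $y$ on $G'$.*

We use induction on $k$. For $k=0$, (A) holds. For $k>0$, we first define blocks.

*Blocks in an opening round.* The blocks are the single players of $G$ whose value in $x$ is at most $\rho$. The set $Q_j$ consists of player $j$'s options of value at most $\rho$, with maximizers $p_j(\lambda)$. An assignment to some blocks is *settled* if it is the restriction of a base. Only $O(1/\rho)\le t_\ell$ players of $G$ lie outside the blocks, and they use true options.

*Blocks in round $t$.* Under a random map, the expected number of unlisted players of $G$ sharing a bucket with another is at most $t/(4A)$. Except with probability $2^{-\log^2n}$, some map has at most $t/(2A)$ of them. Fix the first such map.

Both $x$ and the base have value $O(1)$ on $G$. Hence only $O(t/A^2)\le t/(2A)$ buckets have an offset value outside $[-A^2/t,A^2/t]$. The blocks are the other buckets with exactly one unlisted player. The set $Q_j$ is the queried set in the cell containing $x_j$. An assignment to some blocks is *settled* if it uses the returned maximizers. At most $t/A$ unlisted players lie outside the blocks.

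Suppose that all blocks in $G$, or in a sampled subgroup, are settled within a $2(r-k+1)$-good allocation. Then the hypothesis of the claim holds for that group with $k-1$ in place of $k$. After an opening round, the base has value $O(1)$ because its settled part belongs to a good allocation, and each of the other $O(1/\rho)$ players contributes at most $\rho$.

We also need the following fact about adjacent window prices.

**(S)** If $p\in[a_J,b_J]$ is within $O(\rho')$ in value of an endpoint, then $p\preceq y+T+\mathbf e$ for a settled $y$ on $J$. For fixed $J$, only $n^{O(1)}$ different assignments $y$ are needed.

In round $t$, switch the blocks from $a_j$ to $b_j$ in order of decreasing slope. This gives a path of $\rho$-steps lying above the segment. In an opening round, the segment has height at most $m\rho$, and we use the two permitted fractions $f$ surrounding $p$. Either they differ by at most $1/m$, or their points differ in value by $O(\rho'/A^2)\le\rho$. They therefore give a $\rho$-step. In both cases, Lemma 3(ii) proves (S).

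Let $u$ be the part of $x$ on the blocks. There are three cases.

*Case 1: no adjacent window prices bracket $u$.* At level 0, (E) gives a settled $y$ dominating $u$.

At other levels, $u$ is heavier than the sum of the maximizers at the lowest window price, or lighter than that at the highest. Let $\lambda$ be this extreme price and $y$ this sum. Put $d=\mu(w(u)-w(y))$. Then $y+d(1/\mu,1)$ has weight $w(u)$, and its value is at least

$$v(u)+d(1-\lambda/\mu)\ \ge\ v(u)+|d|A\theta_\ell/4.$$

If $|d|>\rho$, move a fraction $\rho/|d|$ of the way from $u$ to this point. The result lies in $\sum_j\operatorname{conv}Q_j+T$, has the same weight as $u$, and gains at least $A\varepsilon/4$. Since $x$ is good and $A$ is large, this contradicts (3). Thus $u\preceq y+T$.

*Case 2: adjacent prices bracket $u$, with $\delta\le9H\rho'$.* Since $\theta_{\ell+1}\rho'=\varepsilon$, Lemma 4(ii) and (S) give a settled $y$ with $u\preceq y+T+O(1)\mathbf e$.

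In Cases 1 and 2, we replace $u$ by $y$ and apply the induction hypothesis to $G$.

*Case 3: adjacent prices $\lambda<\lambda'$ bracket $u$, with $\delta>9H\rho'$.* The point of $[a,b]$ with weight $w(u)$ has value at least $\delta$. Substituting it for $u$ in (3) shows that $\rho'=O(1)$.

The sum of $\varphi$ over all blocks lies between $2\delta$ and $m\rho$. Choose the sampling rate for which the set $J$ of sampled blocks has expected $\varphi(J)$ in $[3H\rho',6H\rho')$. Each block contributes at most $\rho'/A$. By the Chernoff bound, except with probability $e^{-\Omega(A)}$,

$$2H\rho'\le\varphi(J)\le9H\rho'.$$

Let $G'=G\cap Z$ be the sampled group, and let $o$ be the part of $x$ on its players outside the blocks. For each $p\in[a_J,b_J]$, Lemma 4(iii) and (R) give a relaxed allocation $x'(p)$ on $S\setminus G'$ with

$$x\preceq p+o+x'(p)+T+O(1)\mathbf e.$$

By (S), $p\preceq y(p)+T+\mathbf e$ with $y(p)$ settled. So $y(p)+o+x'(p)$ is $2(r-k+1)$-good. Apply the induction hypothesis to this allocation and $G'$, once for each distinct $y(p)$.

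If any application gives (B), we are done. Otherwise, every $p\in[a_J,b_J]$ satisfies $p+o\preceq y+kT+O(1)\mathbf e$ for some listed $y$ on $G'$. Let $p_0$ be the midpoint of the segment. Take $g=p_0+o$, $x'=x'(p_0)$, and $\lambda$ as the next regime. Since $\varphi(J)\ge2H\rho'$, each point of $p_0+HT'$ has the same weight as a point of $[a_J,b_J]$. By Lemma 4(i), their values differ by at most $H\varepsilon$. This gives (B) and proves the claim.

Now apply the claim to $G=S$ at the start of the level. In case (A), (1) and (2) show that extending $\pi$ by $S$ certifies $(K,z-O(\varepsilon))$.

In case (B), let $s\in2rT$ witness its displayed inequality, and put $c'=c+s+g-C\mathbf e$ for a large enough constant $C$. By (1), every point of $c'+HT'$ is dominated by some

$$(c+s+s')+\hat y-3\mathbf e,\qquad s'\in(r+1)T,$$

with $y$ listed on $G'$. Since $c+s+s'+2T\subseteq c+HT$, this point is certified by the extension of $\pi$ by $G'$ and the current regime. Hence $S\setminus G'$, $c'$ and $x'$ give a state at level $\ell+1$. That level exists because $\rho'=O(1)\le A$.

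There are at most $r$ levels, so (A) eventually occurs. All constants are built up in a bounded number of steps and do not depend on $A$.

The claim is invoked $n^{O(1)}$ times. The input to each invocation depends only on earlier rounds, and samples are drawn after the blocks and maximizers are fixed. The total failure probability is thus $n^{O(1)}(2^{-\log^2n}+e^{-\Omega(A)})=o(1)$. □

#### 4.3.2 Communication Complexity

*Proof of Theorem 5.* Lemma 7 gives the accuracy. All transmitted numbers have $\tilde O(1)$ bits.

Level $\ell\ge1$ has $\tilde O(\rho_\ell/\varepsilon)$ regimes, each with $\tilde O(A^4)$ bases and $O(A^2)$ prices. There are at most $A$ groups. Since $t\le A^2/\rho_\ell$, a group and a map give $O(A^3/\rho_\ell)$ pairs of a bucket and a cell. The level therefore has $\tilde O(A^{10}/\varepsilon)$ queries. Level 0 has $\tilde O(A^5(m+1/\varepsilon))$.

All queries of a round form one batch for Lemma 2. The estimates and the final broadcast cost $\tilde O(A^3(m+m^{3/4}/\sqrt\varepsilon))$. The total is

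$$\tilde O\big(A^{10}(m+1/\varepsilon+m^{3/4}/\sqrt\varepsilon)\big).$$

Since $n\le(m+1/\varepsilon)^2$, replacing $\gamma$ by $\gamma/20$ completes the proof. □

Using KC-Exact whenever it is cheaper gives the upper bounds stated in the introduction.

## 5 Lower Bounds

**Theorem 6.** *Let $2^B>4K^2$. Finding a $(1-\varepsilon)$-approximation of (P2) requires $\Omega(m+\min\{K,1/\varepsilon+m/\sqrt\varepsilon\})$ bits deterministically, and $\tilde\Omega(R)$ bits with randomization. Exact solution requires $\Omega(m+K)$ bits, even with randomization. With $d$ resources and $2^B>2N$, it requires $\Omega(m+N)$ bits.*

*Proof.* Let $c$ be the cost of the algorithm. We treat the terms separately.

*The term $m$.* Give one random player value 1 for the entire resource, and make all other values zero. Fix the coins. At most $c$ players speak on the all-zero input, and if the chosen player is not among them, the output is unchanged. The success probability is at most $(c+1)/m$, so $c=\Omega(m)$.

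*The term $\min\{K,1/\varepsilon\}$.* This is essentially the two-player argument of [10]. Let $k=\lfloor\min\{K,1/(5\varepsilon)\}\rfloor$, which we may assume is at least 2. For $X,Y\subseteq\{1,\dots,k-1\}$ and $0\le j\le k$, set

$$z_1(K-k+j)=2j+[j\in X],\qquad z_2(j)=2j+[k-j\in Y].$$

Extend both functions by constants, and let the other players have value zero. Then $z\le2k+2$, with equality exactly when $X\cap Y\ne\emptyset$. Since $\varepsilon z<1$, the output is optimal, and two further bits decide whether the sets intersect. That problem has randomized complexity $\Omega(k)$ [8].

For exact solution, take $k=K$. For $d$ resources, use $2\|b\|_1+[b\in X]$ and $2\|b\|_1+[K-b\in Y]$, where $K$ is the capacity vector and $X,Y$ are sets of resource vectors other than $0$ and $K$.

*An instance for the remaining terms.* Let $s=m-1$ and $sk\le K$. Player $i\le s$ holds bits $y_{i1},\dots,y_{ik}$, and we set $y_{i0}=0$. Put

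$$g(j)=4kj-j^2,\qquad z_i(j)=g(j)+y_{ij}\quad(0\le j\le k),$$

with $z_i$ constant beyond $k$. Given $K_m$, let $j$ be the least index in $\{0,\dots,k\}$ with $K-sj\le K_m$, or $j=k$ if there is none. Set $z_m(K_m)=s(g(k)-g(j))$.

For every integer $u\ge0$ we have $z_i(u)\le z_i(j)+(4k-2j)(u-j)$. For $u\le k$ this holds because $y_{iu}-y_{ij}\le(u-j)^2$, and it extends to $u>k$ because the slope is positive.

Write $Y_j=\sum_iy_{ij}$. An allocation with index $j$ therefore has value at most $3sk^2+Y_j$. This is attained by giving $j$ units to each of the first $s$ players and the rest to player $m$. Hence a $(1-\varepsilon)$-approximation identifies a column $j$ with

$$Y_j\ge\max_{j'}Y_{j'}-4\varepsilon sk^2.\tag{4}$$

*Deterministic algorithms.* Take $k=\lfloor\min\{K/s,1/(4\sqrt\varepsilon)\}\rfloor$. We may assume $k\ge1$ and $s\ge8$, since otherwise the earlier bounds suffice. Extend the algorithm by $s$ bits that announce the chosen column.

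At least $2^{sk-k}$ inputs have all column sums at most $s/2$. Consider the transcript of one of them. The inputs producing this transcript form a product set over the players. By (4), all their column sums are at most $3s/4$. In each column, at least $s/4$ players must then have their bit fixed to zero throughout the product set.

The set thus has at most $2^{3sk/4}$ elements, so $c+s\ge sk/4-k$. Together with $c=\Omega(m)$, this gives $c=\Omega(sk)$.

*Randomized algorithms.* Take $k=\lfloor\min\{K/s,\varepsilon^{-1/2}s^{-1/4}\}\rfloor$, so that the error in (4) is at most $4\sqrt s$. We may assume $k\ge2$. Put $\beta=C\sqrt{(\ln k)/s}$ for a large constant $C$. We may also assume $\beta\le1/2$, since otherwise $m=O(\log k)$ and the earlier bounds suffice.

Let $P_0$ be the uniform distribution on the bits. Let $P_j$ instead make each bit of column $j$ equal to 1 with probability $(1+\beta)/2$. By Hoeffding's inequality, under $P_j$ column $j$ exceeds all others by more than $4\sqrt s$ with probability at least $0.95$.

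We can therefore fix the coins so that, on average over $j$, the output under $P_j$ is $j$ with probability at least $0.6$. Under $P_0$ the corresponding average is at most $1/2$. By Pinsker's inequality, the laws of the transcript $\Pi$ satisfy

$$\sum_j\mathrm{KL}(P_0^\Pi\,\|\,P_j^\Pi)=\Omega(k).$$

Let $\alpha_{ij}=\mathbb E_0[2y_{ij}-1\mid\Pi]$. Under $P_0$ the players remain independent given $\Pi$, so

$$P_j(\Pi)/P_0(\Pi)=\prod_i(1+\beta\alpha_{ij}).$$

We have $\mathbb E_0\alpha_{ij}=0$, and $-\ln(1+u)\le-u+u^2$ for $|u|\le1/2$. Hence

$$\sum_j\mathrm{KL}(P_0^\Pi\,\|\,P_j^\Pi)\le\beta^2\sum_{i,j}\mathbb E_0\alpha_{ij}^2\le2\beta^2\sum_{i,j}I(y_{ij};\Pi)\le2\beta^2c.$$

The second inequality is again Pinsker's. The last holds because the bits are independent and $\Pi$ has entropy at most $c$. Thus $c=\Omega(sk/\log k)=\tilde\Omega(\min\{K,m^{3/4}/\sqrt\varepsilon\})$. □

## 6 Conclusions

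With broadcast messages, the communication needed to solve a resource-coupled integer program exactly is, up to the hidden factors, the sum of the number of players and the number of resource levels. This requires no concavity. For a single resource we also determined the exponents for deterministic and randomized approximation, and they differ.

Three questions remain. The randomized upper bound exceeds the lower bound by a factor $R^\gamma$, which may be removable. We did not charge for local computation, and we make no efficiency claim for the final search in KC-Rand. Finally, Lemma 2 relies on broadcasting, and point-to-point links can be much more expensive [2], so the effect of the network is still to be determined.
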